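# Dynamical flavors and collapse of the supercharge in the supersymmetric Sachdev-Ye-Kitaev model

Claude

*Autonomous unpublished manuscript*

## Abstract

The supercharge $Q$ of the $\mathcal N=1$ Sachdev-Ye-Kitaev (SYK) model, a random cubic polynomial in $N$ Majorana fermions, has been compared with a quenched Dirac operator. We unquench it: the couplings, normalized to unit mean energy, are weighted by $\det(Q^2+m^2)^{N_f/2}$. For any fixed $N_f>0$ and $m\ge0$ we prove that, as $N\to\infty$, the supercharge collapses onto a single product $i\gamma_1\gamma_2\gamma_3$ in a random basis. The remaining couplings have size $2^{-N/8}$ up to powers of $N$, and all eigenvalues approach $\pm1$. Agreement with chiral random matrix theory therefore does not survive dynamical flavors. The determinant is maximal on the structure constants of every nonabelian compact Lie algebra, and $su(2)$ is selected by entropy: a small neighborhood of a fixed semisimple algebra $\mathfrak g$ has probability $2^{-(\dim\mathfrak g-3)N^3/16+o(N^3)}$. We also compute the free energy to accuracy $o(N^3)$. It has a continuous phase transition at $N_f\approx(1+m^2)^2N^42^{-N/2}/108$.

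## I. Introduction

Chiral random matrix theory describes the smallest eigenvalues of the Dirac operator of Quantum Chromodynamics (QCD) [1,2]. One of its strengths is that it accommodates dynamical quarks. A fixed number $N_f$ of fermion determinants leaves the macroscopic spectral density unchanged and modifies the microscopic density in a universal way.

The supercharge of the supersymmetric SYK model [3] anticommutes with fermion parity and falls into the chiral and superconducting symmetry classes [4,5]. García-García, Jia and Verbaarschot [6] studied it as one would study a Dirac operator. They defined its chiral condensate, found a density near zero that grows exponentially with $N$, and showed numerically that the lowest eigenvalues follow random matrix theory. In the language of QCD, all of this concerns the quenched theory.

Rigorous work on the SYK model includes the global density and its concentration [7], the free energy and spectral edge [8], and mesoscopic local laws [9], all for independent couplings. Ref. [7] also gives a large deviation principle for the quadratic model. The spectral determinant has been studied in a random matrix limit [10] and through a sigma model [11]. It has also been observed that very high moments of SYK observables probe atypical couplings [12]. We know of no earlier determination of the ensemble weighted by $\det Q$.

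Three questions arise. Does the analogy with QCD extend to dynamical flavors? If not, what does a typical supercharge look like? How many flavors are needed to leave the quenched regime?

We answer them for the cubic supercharge. Any fixed $N_f>0$ opens a gap as large as the whole spectrum, and the supercharge condenses onto three Majoranas (Theorem 1). The critical number of flavors is exponentially small (Theorem 2). Every other fixed semisimple Lie algebra appears with an explicit, very small probability (Theorem 3).

Two known ideas guide the argument. The square of a cubic Clifford element is a scalar exactly when its coefficients satisfy the Jacobi identity [13]. Among degenerate minima, fluctuations favor those with the most quartic zero modes, as in frustrated magnets [14]. Symmetry breaking induced by a fermion determinant has also been proposed for the IKKT matrix model [15], and $SO(3)$-invariant solutions of a different tensor model were found in [16]. The difficulty here is that the number of couplings grows with $N$, so all approximate Lie algebras must be controlled at once, on all scales.

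Section II defines the model and states two volume estimates. Section III proves the collapse. Section IV treats the partition function and the other Lie algebras, and Section V concludes. The volume estimates are proved in Appendix A, and a quartic integral is evaluated in Appendix B.

## II. Model, effective action and volume estimates

### A. The SYK model with dynamical flavors

Let $N$ be even, $\{\gamma_a,\gamma_b\}=2\delta_{ab}$, $D=2^{N/2}$ and $M=\binom N3$. For a real three-form $J\in\Lambda^3\mathbb R^N$ put
$$Q=i\sum_{a<b<c}J_{abc}\gamma_a\gamma_b\gamma_c,\qquad \operatorname{tr}Q^2=|J|^2=\sum_{a<b<c}J_{abc}^2,$$
where $\operatorname{tr}$ is the normalized trace. The Hamiltonian is $Q^2$.

Let $\langle\cdot\rangle_0$ be the uniform average over $|J|=1$. The unquenched ensemble $\mathbb P$ has density $w/Z$ on this sphere, where
$$w(J)=\left[\frac{\det(Q^2+m^2)}{(1+m^2)^D}\right]^{N_f/2},\qquad Z=\langle w\rangle_0 .$$
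For $m=0$ the weight is homogeneous. In that case $\mathbb P$ is exactly the law of $J/|J|$ for Gaussian couplings weighted by $|\det Q|^{N_f}$.

We allow $N_f$ to be real and to depend on $N$, and we define
$$\beta=\frac{N_fD}{4(1+m^2)^2},\qquad \Delta=3\binom{N-3}2,\qquad \kappa=\frac{8\Delta\beta}{M^2}\simeq\frac{108\,N_fD}{(1+m^2)^2N^4}.$$

Throughout, $m\ge0$ and $\kappa_0>0$ are fixed, $N$ is large, and
$$\kappa\ge\kappa_0,\qquad\beta\le e^N .$$
This includes every fixed $N_f>0$. Constants $c,C$ and error terms are uniform in $N_f$.

### B. The effective action

Let $J_e$ denote the two-form, or antisymmetric matrix, $(J_e)_{ab}=J_{eab}$. Two distinct cubic monomials commute when they share exactly one index, and they anticommute otherwise. Hence
$$Q^2=|J|^2-\sum_{a<b<c<d}R_{abcd}\,\gamma_a\gamma_b\gamma_c\gamma_d,\qquad R=R(J)=\sum_eJ_e\wedge J_e,$$
$$R_{abcd}=2\sum_e\left(J_{eab}J_{ecd}-J_{eac}J_{ebd}+J_{ead}J_{ebc}\right).\tag{1}$$
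The equation $R=0$ is the Jacobi identity for the bracket with structure constants $J_{abc}$. Its solutions are the compact Lie algebras, abelian summands included. We write $V(J)=|R(J)|^2$ for the energy variance.

**Lemma 1.** For $|J|=1$,
$$-\log w\ge c\beta V,\qquad-\log w\ge\beta V(1-C\sqrt V).$$
If $Q^2\ge\varepsilon>0$, then also $-\log w\le\beta V(1+C_\varepsilon\sqrt V)$.

*Proof.* Put $X=(Q^2-1)/(1+m^2)$. Since $\operatorname{tr}X=0$,
$$-\log w=\tfrac12N_fD\operatorname{tr}[X-\log(1+X)],\qquad\beta V=\tfrac14N_fD\operatorname{tr}X^2 .$$
Expanding in monomials and taking absolute values bounds $\operatorname{tr}Q^4$ and $\operatorname{tr}X^4$ by fourth moments of polynomials in independent signs. Bonami's inequality, $\mathbb Ef^4\le9^k(\mathbb Ef^2)^2$ for degree $k$ [17], then gives $V\le C$ and $\operatorname{tr}|X|^3\le C(\operatorname{tr}X^2)^{3/2}$.

The first claim follows from $x-\log(1+x)\ge x^2/(2+2|x|)$ and Cauchy–Schwarz. The second follows from $x-\log(1+x)\ge x^2/2-|x|^3/3$. The third follows from $x-\log(1+x)\le x^2/2+C_\varepsilon|x|^3$, valid for $x\ge\varepsilon-1$. ∎

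In particular $w\le1$, with equality exactly on Lie algebras. Below we use only rotation invariance of $w$ and the bounds of Lemma 1.

Let $s_1\ge\dots\ge s_N$ be the square roots of the eigenvalues of the Gram matrix $\langle J_e,J_f\rangle$, and set $s_{N+1}=0$. They are 1-Lipschitz functions of $J$. Since $s_1\le|J|$ and $\sum s_a^2=3|J|^2$, we have $s_3\ge|J|/\sqrt N$.

Work in an eigenbasis of the Gram matrix and put $t_{abc}=\operatorname{Tr}(J_aJ_bJ_c)$. Contracting (1) with $J_f$ gives
$$\sum_{c<d}R_{abcd}J_{fcd}=2\left(s_f^2J_{abf}-t_{abf}\right).$$
By Cauchy–Schwarz and the cyclic symmetry of $t$,
$$|s_a^2J_{abc}-t_{abc}|\le\tfrac12|R|\,s_a,\qquad\text{and hence}\qquad|s_a-s_c|\,|J_{abc}|\le\tfrac12|R| .\tag{2}$$
This is a quantitative form of the invariance of the Killing form. It says that Majoranas with different $s_a$ almost decouple.

### C. Two volume estimates

We absorb $\beta$ into the couplings. Let
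$$r=\beta^{1/4},\qquad\Sigma=\{r\le|J|\le r+1\},\qquad d\nu=w(J/|J|)\,dJ .$$
Then $Z=\nu(\Sigma)/\mathrm{Vol}\,\Sigma$. We also write $\mathbb P$ for $\nu/\nu(\Sigma)$, since $J/|J|$ then has the law defined above. The proofs use only $cN\le r\le e^N$.

Let $k_a=\binom{N-a}2$ be the number of triples with smallest index $a$, and let $M_n=k_1+\dots+k_n$. The first estimate plants a Lie algebra next to a prescribed set of couplings.

**Lemma 2.** Let $3\le d\le n\le N$, $0<\varepsilon<1$ and $\tau\ge0$. Let $J^0\in\Lambda^3\mathbb R^d$ be a unit form with $R(J^0)=0$. Let $\mathcal K$ be a measurable set of three-forms on the last $N-n$ indices that satisfy
$$|K|^2\le(1-\varepsilon)r^2,\qquad|R(K)|\le2N^3,$$
and, if $n>d$, also $\prod_b(1+s_b(K))\le N^{\tau N}$. Then the set of $J\in\Sigma$ within distance 1 of some $\alpha J^0+K$, with $\alpha>0$ and $K\in\mathcal K$, has $\nu$-measure at least
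$$N^{-(4+\tau)nN^2}\,r^{-M_d}\int_{\mathcal K}\exp\left[-(V(K)+1)\left(1+C_\varepsilon\frac{|R(K)|+1}{r^2}\right)\right]dK .$$

Call $J\in\Sigma$ *good* if $|R(J)|\le N^3$. Call $n\ge3$ a *cut* for $J$ if $s_n\ge N^{10}$ and $s_n\ge(1+1/N)s_{n+1}$. The second estimate removes the Majoranas above a cut.

**Lemma 3.** Let $r\ge N^{20}$, $\ell\ge1/(2N)$, $\tau>0$ and $\Theta>0$. Let $E$ be the set of good $J$ for which $n$ is a cut and
$$s_{n+1}\le\ell,\qquad\prod_{b>n}(2+s_b)\le N^{\tau N},\qquad\prod_{a\le n}s_a^{k_a}\ge\Theta .$$
Then, with an absolute constant $C$,
$$\nu(E)\le N^{CnN^2}\,\Theta^{-1}\int_{\mathcal K}e^{-V(K)}dK,$$
where
$$\mathcal K=\Big\{K\in\Lambda^3\mathbb R^{N-n}:\ |K|\le N\ell,\ \ |R(K)|\le2N^3,\ \ \prod_b(1+s_b(K))\le N^{\tau N}\Big\}.$$

The same integral over $K$ appears in both lemmas, so it cancels when we compare them.

## III. Collapse of the supercharge and spectral gap

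Near a semisimple algebra of dimension $d$, a coupling with one index inside the algebra and two outside has a quadratic action and width $\beta^{-1/2}$. A coupling with all indices outside has a quartic action and width $\beta^{-1/4}$. Each generator should therefore cost a factor of about $\beta^{-N^2/8}$, which favors the smallest algebra. We now prove this.

**Theorem 1.** There is a constant $C_0$ such that the following holds for $N^{C_0}\le\beta\le e^N$. With probability at least $1-3e^{-N^2}$, there is an orthonormal basis in which the unit form $J$ is
$$J=\alpha\,e_1\wedge e_2\wedge e_3+K+L,$$
where $K$ involves only indices greater than 3 and
$$N^{-2}\beta^{-1/4}\le|K|\le N^{C_0}\beta^{-1/4},\qquad|L|\le N^6\beta^{-1/2},\qquad\|Q^2-1\|\le N^5\beta^{-1/2}.$$

For fixed $N_f$ we have $\beta^{-1/4}\asymp2^{-N/8}$, and so
$$\|Q-i\gamma_1\gamma_2\gamma_3\|\le N^C2^{-N/8}$$
in the rotated Majoranas. By symmetry, their span is a uniformly random three-plane. The ground state energy tends to the mean energy. The resolvent of [6] becomes
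$$iG(is)=\frac{s}{1+s^2}\left[1+O(N^52^{-N/4})\right]$$
uniformly in $s>0$, so there is no microscopic region near zero.

The proof rests on a tail bound.

**Proposition.** There is a constant $B\ge20$ such that, for $r\ge N^{2B}$, $4\le d\le N$ and $x\ge N^B$, the couplings $J\in\Sigma$ satisfy
$$\mathbb P(s_d\ge x)\le e^{-N^2}\left(N^B/x\right)^{M_d-M_3}.\tag{3}$$

*Proof.* Lemma 2 with $d=3$ and $n=N$ gives $\nu(\Sigma)\ge e^{-CN^4}$. Together with Lemma 1 this yields
$$\mathbb P(J\text{ is not good})\le e^{-cN^6}.\tag{4}$$
We may assume $x\le r+1$, so (4) is negligible against the right side of (3).

Let $E$ be an event as in Lemma 3, with $\ell=N^B$ and with the last condition replaced by $\prod_{a=4}^ns_a^{k_a}\ge\Theta'$. Since $s_3\ge r/\sqrt N$, we may take $\Theta=(r/\sqrt N)^{M_3}\Theta'$. Bound $\nu(\Sigma)$ from below by Lemma 2, with $J^0=e_1\wedge e_2\wedge e_3$, $\varepsilon=1/2$, and the same $n$ and $\mathcal K$. Its integrand is at least $ce^{-V(K)}$. Therefore
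$$\mathbb P(E)\le N^{(C_1+\tau)nN^2}/\Theta',\tag{5}$$
where $C_1$ does not depend on $B$.

Cuts exist at every scale $N^{10}\le\Lambda\le N^{B-1}$. Indeed, one of the $N+1$ intervals
$$\big(\Lambda(1+1/N)^j,\ \Lambda(1+1/N)^{j+1}\big],\qquad0\le j\le N,$$
contains no $s_a$. This gives a cut with $s_n\ge\Lambda$ and $s_{n+1}\le3\Lambda$.

If $s_d\ge x$, such a cut has $n\ge d$. With $\hat s_a=\min(s_a,N^B)$ we then have
$$\prod_{a=4}^ns_a^{k_a}\ge(x/N^B)^{M_d-M_3}\prod_{a=4}^n\hat s_a^{\,k_a}.$$
Set $\tau_0=7(C_1+14)$ and $B=1+30(C_1+\tau_0+1)$. We distinguish two cases.

*Case 1: $\prod_{a\ge4}(2+\hat s_a)\le N^{\tau_0N}$.* Cut at $\Lambda=N^{B-1}$ and take $\tau=\tau_0$. The $k_a$ decrease, so
$$M_n-M_3\ge\frac{n-3}{N-3}\binom{N-3}3\ge\frac{nN^2}{30}.$$
Hence $\prod_{a=4}^n\hat s_a^{k_a}\ge N^{(B-1)nN^2/30}$.

*Case 2: the opposite inequality holds.* Cut at $\Lambda=N^{10}$ and take $\tau=11$. Both $k_a$ and $\hat s_a$ decrease, so Chebyshev's sum inequality gives
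$$\prod_{a=4}^n\hat s_a^{k_a}\ge N^{-11M}\prod_{a=4}^N(2+\hat s_a)^{k_a}\ge N^{(\tau_0/7-2)N^3}.$$

In either case, for each $n$, (5) is at most $N^{-N^2}(N^B/x)^{M_d-M_3}$. Summing over $n$ and the two cases proves (3). ∎

*Proof of Theorem 1.* Take $C_0=8B$ and work on $\Sigma$. By (3) and (4), outside probability $2e^{-N^2}$ the form $J$ is good and $s_4<N^B$. Use an eigenbasis of the Gram matrix. Let $K$ be the part of $J$ on the last $N-3$ indices, and let $L$ be the mixed part. Then $|K|\le N^{B+1}$, and (2) gives $|L|\le N^6/r$.

For the lower bound on $|K|$, apply Lemma 3 with $n=3$, $\ell=1/(2N)$ and $\tau=1$. Compare it with Lemma 2, taking $n=d=3$ and $\mathcal K$ the unit ball, on which $V\le C$. This gives
$$\mathbb P\big(J\text{ good},\ s_4\le1/(2N)\big)\le N^{CN^2}2^{-\binom{N-3}3}\le e^{-N^2}.$$
Outside this event, $|K|\ge s_4-|L|\ge1/(3N)$.

Finally, $\|Q^2-|J|^2\|\le N^2|R|\le N^5$. Dividing $J$ by $|J|$ proves the theorem. ∎

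## IV. Critical number of flavors and weight of the other Lie algebras

### A. The partition function

Define $f(\kappa)=\kappa$ for $\kappa\le1$ and $f(\kappa)=1+\log\kappa$ for $\kappa\ge1$.

**Theorem 2.** Uniformly for $\kappa\ge\kappa_0$ and $\beta\le e^N$,
$$\log Z=-\frac M4\left[f(\kappa)+\frac9N\log_+\kappa+o(1)\right].\tag{6}$$
Moreover, with probability tending to one,
$$\operatorname{tr}(Q^2-1)^2=\frac{18}N\min(1,\kappa^{-1})\,(1+o(1)).\tag{7}$$

The second derivative of $f$ jumps at $\kappa=1$. Below this point the energy variance keeps its quenched value, and above it the spectrum narrows. In terms of the suppression factor $\eta$ of [6], the critical point is
$$N_fD\simeq(1+m^2)^2\frac{M}{1+\eta}.$$
For one massless flavor, $\kappa$ exceeds 1 from $N=24$ on, and it is about 10 at $N=34$.

The term $(9/N)\log_+\kappa$ matters only for exponentially large $\kappa$, as at fixed $N_f$. It is the cost of the three condensed Majoranas.

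We need one integral. Let $\omega_M$ be the volume of the unit ball in $\mathbb R^M$, and let $r_c=(M^2/8\Delta)^{1/4}$, so that $\kappa=(r/r_c)^4$. With $\ell_*=\min(\ell,r_c)$, put
$$\Omega_N(\ell)=\log(\omega_M\ell_*^M)-\frac M4(\ell_*/r_c)^4 .$$

**Lemma 4.** For fixed $c,A>0$, and uniformly for $cN\le\ell\le N^A$,
$$\log\int_{|J|\le\ell}e^{-V(J)}dJ=\Omega_N(\ell)+o(M).$$
The same holds if the integral is restricted to $V\le M$. Here $N$ may be odd.

The proof is in Appendix B.

*Proof of Theorem 2.* We use the following elementary estimates, the second for fixed $d$ and $\ell\ge cN$:
$$\log\mathrm{Vol}\,\Sigma=\log(\omega_Mr^M)+o(M),\qquad\Omega_{N-d}(\ell)=\Omega_N(\ell)+o(M),$$
$$M_3\log r=\frac{9M}{4N}\log_+\kappa+o(M).$$
Note also that $\Omega_N(r)-\log(\omega_Mr^M)=-Mf(\kappa)/4$.

*Lower bound.* Apply Lemma 2 with $n=d=3$ and
$$\mathcal K=\{|K|\le\min(\sqrt{1-\varepsilon}\,r,\,N^2),\ V(K)\le M\}.$$
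The correction in the exponent is $O(M^{3/2}/r^2)=o(M)$. Lemma 4 gives the lower bound in (6) up to $O(\varepsilon)M$. Now let $\varepsilon\to0$.

*Upper bound for $r\ge N^{2B}$.* By (3) and (4), at least half the mass lies on good forms with $s_4\le N^B$. Lemma 3 with $n=3$, followed by Lemma 4, gives
$$\log\nu(\Sigma)\le-M_3\log r+\Omega_N(r_c)+o(M),\tag{8}$$
as required.

*Upper bound for $r\le N^{2B}$.* For every allowed $\beta$, on the unit sphere,
$$w\le e^{-\beta V+o(M)}+e^{-Mf(\kappa)}.\tag{9}$$
To see this, fix a large constant $A$. If $\beta V>AMf(\kappa)$, use the first bound of Lemma 1. Otherwise $\beta V^{3/2}=O(M/\sqrt N)$, because $\beta\ge c\kappa MN$ and $f^3\le C\kappa$, and the second bound applies.

Since $V$ increases along rays, $\langle e^{-\beta V}\rangle_0$ is at most the average of $e^{-V}$ over the ball of radius $r$. Lemma 4 now completes the proof of (6).

*The variance.* The weight $e^{-\beta V}$ also satisfies Lemma 1, so (6) holds for $\tilde Z(\beta)=\langle e^{-\beta V}\rangle_0$. For fixed $\theta$ near 1,
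$$\log\frac{\tilde Z(\theta\beta)}{\tilde Z(\beta)}=-\frac M4\left[(\theta-1)\min(\kappa,1)+O((\theta-1)^2)+o(1)\right].$$
By Chernoff's bound, the event $|4\beta V/M-\min(\kappa,1)|>\varepsilon$ has probability at most $e^{-c_\varepsilon M}$ for this weight. By (6) and (9), it is also exponentially unlikely under $\mathbb P$. Since $M/(4\beta)=2\Delta/(\kappa M)$ and $2\Delta/M\simeq18/N$, this proves (7). ∎

### B. The other Lie algebras

**Theorem 3.** Fix $N_f>0$ and $m\ge0$. Let $J^{\mathfrak g}\in\Lambda^3\mathbb R^d$ be the structure constants of a compact semisimple Lie algebra of fixed dimension $d>3$, in an orthonormal basis for an invariant inner product, scaled to unit norm. For fixed $0<\delta<s_d(J^{\mathfrak g})$, the unit form $J$ satisfies
$$\mathbb P\big(\operatorname{dist}(J,\,O(N)J^{\mathfrak g})\le\delta\big)=2^{-(d-3)N^3/16+o(N^3)}.$$

Here $s_d(J^{\mathfrak g})>0$ because the Killing form is nondegenerate.

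*Proof.* We have $r\asymp2^{N/8}$ and $M_d-M_3=(d-3)N^2/2+O(N)$. On $\Sigma$ the event implies $s_d\ge(s_d(J^{\mathfrak g})-\delta)r$, so (3) gives the upper bound.

For the lower bound, apply Lemma 2 with $n=d$, $J^0=J^{\mathfrak g}$ and $\mathcal K=\{|K|\le N^2,\ V(K)\le M\}$. After normalization, the planted forms lie within $O(N^2/r)$ of $J^{\mathfrak g}$. By Lemma 4 their measure is at least $r^{-M_d}e^{\Omega_N(r_c)-o(M)}$. Divide by the bound (8). ∎

For example, $su(2)\oplus su(2)$ is suppressed by $2^{-3N^3/16}$ and $su(3)$ by $2^{-5N^3/16}$, although their determinants equal that of $su(2)$.

## V. Outlook and conclusions

A random matrix has many more independent entries than eigenvalues, so one determinant is a small perturbation. The SYK supercharge has $2^{N/2}$ eigenvalues and only about $N^3/6$ couplings, and one determinant overwhelms their entropy. The couplings freeze onto a Lie algebra, and the remaining fluctuations choose $su(2)$. At large $N$, the random matrix behavior found in [6] is thus lost for any fixed $N_f>0$.

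Three points remain open. First, we have proved the collapse only for $\beta$ above a large power of $N$. Closer to the transition we know the free energy and the energy variance, but not the structure of the couplings. Second, we have not determined the law of $K$. The lower bound in Theorem 2 suggests that, for all $\kappa>1$, it is close to a quenched SYK model with $|K|^2\simeq\kappa^{-1/2}$. Third, inequality (2) is special to cubic supercharges, so higher odd degrees will need another argument.

## Appendix A: Volume of Almost Lie Algebras

### Proof of Lemma 2

Fix $K\in\mathcal K$ and use an eigenbasis of its Gram matrix for the last $N-n$ indices. Choose $\alpha>0$ with $\alpha^2+|K|^2=(r+\frac12)^2$, and let $X=\alpha J^0+K$. The two parts have disjoint indices, so $R(X)=R(K)$. Their supercharges anticommute, so $Q_X^2\ge\alpha^2\ge\varepsilon r^2$.

Put $p_a=2r$ for $a\le d$, $p_a=1$ for $d<a\le n$, and $p_{n+b}=1+s_b(K)$. Let $Y$ be supported on triples $a<b<c$ with $a\le n$, and let it range over the box
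$$|Y_{abc}|\le N^{-8}/\max(p_a,p_b,p_c).$$
Then $J=X+Y$ lies in $\Sigma$, and $\|Q_Y\|\le N^{-5}$. Thus the normalized supercharge has square at least $\varepsilon/4$.

We have $|X_e|\le p_e$ and $|Y_e|\le N^{-7}/p_e$. Two-forms satisfy $|\xi\wedge\zeta|\le\sqrt6\,|\xi||\zeta|$. Therefore $|R(J)-R(K)|\le5N^{-6}$ and $V(J)\le V(K)+1$. By Lemma 1, the weight is at least the integrand in Lemma 2.

The box has at most $nN^2/2$ sides. The $M_d$ sides with $a\le d$ have length $N^{-8}/r$. The others have length at least $N^{-8}/(p_bp_c)$, and each index greater than $n$ occurs in at most $nN$ of them. The volume is thus at least $N^{-(4+\tau)nN^2}r^{-M_d}$. Integrating over $K$ proves the lemma. ∎

### A volume bound for polynomial maps

**Lemma 5.** Let $F:\mathbb R^k\to\mathbb R^k$ be a polynomial map of degree at most 3, and let $T\ge1$. Suppose that $|F_i|\le1$ for all $i$ and $\|dF-1\|_{\rm HS}^2\le h$ on a measurable set $\mathcal Y\subset[-T,T]^k$. Then
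$$\mathrm{Vol}\,\mathcal Y\le24^k(2eT)^{4h}.$$

*Proof.* For $0\le\lambda\le1/T$, the map $F+\lambda\,\mathrm{id}$ sends $\mathcal Y$ into $[-2,2]^k$. By Bézout's theorem, each point has at most $3^k$ nondegenerate preimages. The area formula gives
$$\int_{\mathcal Y}|\det(dF+\lambda)|\le12^k .$$
By Schur's inequality, at most $4h$ eigenvalues of $dF-1$ exceed $1/2$ in modulus. Each of the others contributes a factor at least $1/2$ to the determinant. For any complex $z$, the average of $\log|\lambda-z|$ over $\lambda\in[0,1/T]$ is at least $-\log(2eT)$. By Jensen's inequality, the average of $|\det(dF+\lambda)|$ over $\lambda$ is therefore at least $2^{-k}(2eT)^{-4h}$ at every point of $\mathcal Y$. ∎

### Proof of Lemma 3

Let $J\in E$. Take the first $n$ eigenvectors of the Gram matrix and complete them to an orthonormal basis. Call the indices $a\le n$ heavy and the others light. Let $K$ be the part of $J$ with only light indices.

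*Step 1: mixed couplings.* For heavy $a$ and light $c$, the cut gives $s_a-s_c\ge s_a/(N+1)$. So (2) gives $|J_{abc}|\le N^4/s_a$ in an eigenbasis. In any basis of the light space it follows that
$$|J_{abc}|\le N^5/s_a\le N^{-5}.\tag{A1}$$
By (1), the purely light components of $R(J)$ differ from $R(K)$ by $O(N^{-7})$ in norm. Hence
$$V(K)\le V(J)+1,\qquad|R(K)|\le2N^3 .\tag{A2}$$
Also, $s_b(K)\le s_{n+b}$ by the min-max principle.

*Step 2: heavy couplings.* Let $t'_{abc}$ be $t_{abc}$ with the sums restricted to heavy indices. For $a<b<c\le n$, each omitted term contains two mixed couplings and a third factor of size at most $s_a$. By (2) and (A1),
$$|s_a^2J_{abc}-t'_{abc}|\le\tfrac23N^3s_a .\tag{A3}$$

Define an $n^2\times n$ matrix, with all indices heavy, by
$$u_{be,f}=\frac{J_{bef}}{\sqrt{s_bs_e}} .$$
The number $\sqrt{s_bs_e}$ lies between $s_b$ and $s_e$. Thus (2) gives $|u_{be,f}-J_{bef}/s_f|\le N^{-17}$. When $b$ and $e$ run over all indices, the matrix $J_{bef}/s_f$ has orthogonal columns of norm $\sqrt2$. Therefore
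$$\|u\|\le3/2 .\tag{A4}$$

*Step 3: fixing the frame.* Round $s_1,\dots,s_n$ to a grid of spacing $r^{-10}$, calling the results $\bar s_a$. Approximate the heavy frame to the same accuracy by a member of a fixed net, and complete each member of the net to a basis once and for all. This divides $E$ into at most $r^{CnN}\le e^{CnN^2}$ cells.

In the basis of its cell, the coordinates of $J$ differ by $O(r^{-9})$ from coordinates of the kind used above. So in this fixed basis, and with $\bar s_a$ in place of $s_a$:

- The mixed couplings are at most $2N^5/\bar s_a$.
- (A2) holds, and $K\in\mathcal K$.
- (A3) holds with right side $N^3\bar s_a$, and $\|u\|\le2$.
- $\prod_{a\le n}\bar s_a^{k_a}\ge\Theta/2$.

*Step 4: volume of the heavy part.* For a heavy triple $I$, let $\bar s_I$ be the largest $\bar s_a$ with $a\in I$. Define
$$y_I=\frac{\bar s_IJ_I}{N^3},\qquad F_I(y)=y_I-\frac{t'_I}{N^3\bar s_I}.$$
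Then $F$ is cubic, $|F_I|\le1$ and $|y_I|\le r^2$.

The $(I,I')$ entry of $dF-1$ is $-(\partial t'_I/\partial J_{I'})/(\bar s_I\bar s_{I'})$. The derivative is a sum of at most six terms $\pm\sum_fJ_{bef}J_{cdf}$, with $I=\{a,b,c\}$ and $I'=\{a,d,e\}$. Since $\bar s_I\bar s_{I'}\ge\sqrt{\bar s_b\bar s_c\bar s_d\bar s_e}$, each term contributes at most $|(uu^T)_{be,cd}|$. Hence
$$\|dF-1\|_{\rm HS}^2\le6n\|uu^T\|_{\rm HS}^2\le96n^2 .$$
By Lemma 5 and $\log r\le N$, the admissible $y$ have volume at most $e^{Cn^3+Cn^2N}\le e^{CnN^2}$.

*Step 5: integration.* Return to the variables $J_I$ and include the mixed couplings. Each triple with smallest index $a\le n$ contributes a factor at most $4N^5/\bar s_a$. The total volume of these couplings is at most $N^{CnN^2}/\Theta$, independently of $K$.

For good $J$ and $r\ge N^{20}$, Lemma 1 and (A2) give
$$w(J/|J|)\le Ce^{-V(J)}\le C'e^{-V(K)}.$$
Integrating over $K\in\mathcal K$ and summing over the cells proves the lemma. ∎

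## Appendix B: The Quartic Integral

We prove Lemma 4.

*Lower bound.* Each triple shares exactly one index with $\Delta$ others. For independent standard Gaussian couplings, (1) therefore gives $\mathbb EV=2M\Delta$. By homogeneity, the mean of $V$ on the ball of radius $\ell_*$ is at most $(M/4)(\ell_*/r_c)^4$. By Markov's inequality, $V$ is at most $1+1/N$ times this value on a fraction at least $1/(N+1)$ of the ball. This proves the lower bound, also with the restriction $V\le M$.

*Hubbard–Stratonovich transformation.* Let $\Phi$ be a standard Gaussian four-form, with components $\Phi_S$. Define a symmetric $M\times M$ matrix $W=\sum_S\Phi_SA_S$ by
$$\langle\Phi,R(J)\rangle=\sqrt\Delta\;J^TWJ .$$
The matrix $A_S$ has entries $\pm\Delta^{-1/2}$ at the pairs of triples with symmetric difference $S$, and zeros elsewhere. Thus
$$\sum_SA_S^2=1,\qquad\operatorname{Tr}A_SA_{S'}=v\,\delta_{SS'},\qquad v=\frac4{N-3}.$$

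With $\sigma^2=r_c^2/M$ we have $e^{-V}=\mathbb E\exp(iJ^TWJ/2\sigma^2)$. Insert a mass $\mu>0$, integrate over $J$, and take absolute values:
$$\int_{|J|\le\ell}e^{-V}dJ\le e^{\mu\ell^2/2\sigma^2}\,(2\pi\sigma^2)^{M/2}\;\mathbb E\det(\mu^2+W^2)^{-1/4}.\tag{B1}$$

*The resolvent of $W$.* We use Gaussian integration by parts and the Poincaré inequality, in the manner of [18]. Let $G=(\mu-iW)^{-1}$. Invariance under signed permutations of the indices, and under $\Phi\to-\Phi$, shows that $\mathbb EG=g\cdot1$ with $g>0$.

Let $\mathcal S(X)=\sum_SA_SXA_S$. Integration by parts gives
$$1-\mu g-g^2=M^{-1}\,\mathbb E\operatorname{Tr}\big[\mathcal S(G-g)\,G\big].$$
For a real matrix $X$ of unit Hilbert–Schmidt norm, the Poincaré inequality gives $\operatorname{Var}\operatorname{Tr}(XG)\le v\mu^{-4}$. The operator $\mathcal S$ is real symmetric, and its squared eigenvalues sum to $\sum_S(\operatorname{Tr}A_S^2)^2=vM$. Expanding in its eigenbasis,
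$$\mathbb E\|\mathcal S(G-g)\|_{\rm HS}^2\le v^2M\mu^{-4}.$$
Since $\|G\|_{\rm HS}\le\sqrt M/\mu$, we obtain $|1-\mu g-g^2|\le v\mu^{-3}$.

Let $x=x(\mu)>0$ solve $x^2+\mu x=1$. Because $x+\mu\ge1$, it follows that $|g-x|\le v\mu^{-3}$. Put
$$\varphi(\mu)=\tfrac12\log x+\tfrac14x^2,\qquad F_\mu=-\tfrac14\operatorname{Tr}\log(\mu^2+W^2).$$
Then $\varphi'=-x/2$ and $\partial_\mu\mathbb EF_\mu=-Mg/2$. Integrating from infinity,
$$|\mathbb EF_\mu-M\varphi(\mu)|\le Mv\mu^{-2}.\tag{B2}$$

*Exponential moments.* As a function of $\Phi$, a trace $\operatorname{Tr}h(W)$ has squared Lipschitz constant at most $vM\sup|h'|^2$. Gaussian concentration gives
$$\log\mathbb Ee^{\operatorname{Tr}h(W)}\le\mathbb E\operatorname{Tr}h(W)+\tfrac12vM\sup|h'|^2 .$$
For $\mu\ge\mu_0=N^{-1/4}$ we apply this directly to $F_\mu$. For $N^{-C}\le\mu<\mu_0$ we apply it to the right side of
$$F_\mu\le F_{\mu_0}+C'\log N\;\operatorname{Tr}\frac{\mu_0^2}{\mu_0^2+W^2}.$$
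The last term has mean $C'M\mu_0\,g(\mu_0)\log N=o(M)$. In both cases $\sup|h'|=O(N^{1/4}\log N)$. By (B2), and since $\varphi$ decreases,
$$\log\mathbb E\det(\mu^2+W^2)^{-1/4}\le M\varphi(\mu)+o(M),\qquad\mu\ge N^{-C}.$$

*Choice of the mass.* Let $y=\ell^2/r_c^2$. Stirling's formula and (B1) give
$$\log\int_{|J|\le\ell}e^{-V}dJ\le\log(\omega_Mr_c^M)+M\left[\frac{\mu y-1}2+\varphi(\mu)\right]+o(M).$$
Choose $\mu=(y^{-1}-y)_++1/(Ny)$. Up to $o(1)$, the bracket is at most $\frac12\log y-\frac14y^2$ for $y\le1$, and at most $-\frac14$ for $y\ge1$. The right side is therefore at most $\Omega_N(\ell)+o(M)$. ∎
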